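# Depth Limits of Deep Gaussian Processes for Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical model can flag an out-of-distribution input only if its hidden layers keep outliers apart from the data. We determine for how many layers a deep Gaussian Process does so. We consider zero-mean layers of fixed width $D$ with a smooth isotropic kernel, drawn from the prior or from the exact posterior given a fixed training set. Inliers lie on a $d$-dimensional manifold, outliers have a law of dimension at least $d$, and the last hidden layer is read with relative noise $\varepsilon\to0$. We find two sharp depths, both explicit multiples (possibly zero) of $\log(1/\varepsilon)$. Below the first, the distributional variance of a Gaussian Process head with exponentially many inducing points detects outliers with vanishing error. Above it, no detector does. Above the second, no detector beats a random guess; this last statement excludes at most $D$ critical lengthscales. For $1\le d<D$, the first depth is maximised when the layers preserve $(d+1)$-dimensional volume on average, which happens strictly inside the chaotic phase. The maximum is less than $(4D/d)\log(1/\varepsilon)$, and this constant is sharp as $D\to\infty$ with $d$ fixed.

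**Keywords:** Deep Gaussian Processes, Out-of-distribution Detection, Feature Collapse, Lyapunov Exponents

## 1. Introduction

Predictive models in medical imaging will meet scans unlike those they were trained on, and should report when this happens. A Gaussian Process (GP) offers a natural score for out-of-distribution (OOD) detection, since its variance is large far from the data. Stacking GPs (Damianou and Lawrence, 2013) gives a more flexible model but puts this property at risk.

Popescu et al. (2020, 2022) observed that a zero-mean deep GP (DGP) can send an outlier to a region of hidden space already occupied by inliers, after which its distributional variance vanishes. They argued that further layers make this worse, and designed Distributional GP layers in response. They also left open how hierarchical GPs should be structured and initialised.

Their observation raises three questions. Is the failure specific to the variance score, or is the information gone? At what depth does it occur? Which hyperparameters postpone it the longest? We answer all three for zero-mean DGPs of fixed width, in the limit of large depth and fine read-out precision.

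### 1.1 Feature collapse and distance awareness

Feature collapse has two meanings in the literature. In the first, outliers are mapped onto inliers. This is the one that matters for OOD detection, and it motivates the smoothness constraints of van Amersfoort et al. (2020) and Liu et al. (2020).

In the second, the network converges to a constant function. Existing theory mostly concerns this meaning (Duvenaud et al., 2014; Dunlop et al., 2018), as does the collapse criterion of Popescu et al. (2022). Kozdoba and Mannor (2026) found its exact threshold for the squared exponential kernel. They also showed that at shorter lengthscales, in the *chaotic phase*, any finite set of inputs has a non-degenerate limit.

A finite set of inputs does not reveal the first kind of collapse. In the chaotic phase two given inputs stay apart, while the data manifold is stretched and folded until other parts of it pass close to the outlier. We show that this effect is governed by the whole Lyapunov spectrum, whereas the threshold of Kozdoba and Mannor involves only the top exponent.

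### 1.2 Deep networks as random dynamical systems

Depth scales for pairs of inputs in wide networks are due to Schoenholz et al. (2017). Recent work studies finite-width corrections (Caesar, 2026), the interplay of noise and depth in ReLU networks (arXiv:2612.30696), and Lyapunov spectra of recurrent networks (Clark, 2026).

Our tools come from smooth ergodic theory. The closest mathematical precedent is Ledrappier and Young (1988). They proved the dimension formula of Kaplan and Yorke (1979) for sufficiently random diffeomorphisms, and we use their idea that randomness supplies transversality. The local charts and the holonomy argument are adapted from Pesin (1976) and Pugh and Shub (1989). Our $L^2$ estimate is in the spirit of Tsujii (2005) and Brown et al. (2024). To our knowledge, the detection thresholds below and the resulting optimal lengthscale are new.

### 1.3 Contributions

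In the setting of Section 2:

- We find the exact precision exponent at which OOD detection with vanishing error becomes possible, for every lengthscale, width and data dimension (Theorem 1).
- We find the exact exponent below which every detector is useless, apart from at most $D$ critical lengthscales (Theorem 1).
- We show that a GP variance score with exponentially many inducing points attains the first exponent without knowing the outlier distribution (Proposition 2).
- For $d<D$, we find the unique lengthscale that allows reliable detection at the greatest depth (Theorem 2).

## 2. Background

### 2.1 Primer on Deep Gaussian Processes

Let $f_1:\mathbb R^{D_0}\to\mathbb R^D$ and $f_2,f_3,\ldots:\mathbb R^D\to\mathbb R^D$ be independent. Their coordinates are independent zero-mean GPs with kernel
$$k(x,x')=\sigma^2\,\mathbb E_\omega\exp\Big(-\frac{\omega|x-x'|^2}{2\ell^2}\Big),\qquad \omega>0,\quad \mathbb E\omega=1,\quad \mathbb E\omega^3<\infty .$$
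The choice $\omega=1$ gives the squared exponential kernel. Rational quadratic kernels and Matérn kernels of smoothness above 3 are also included. The features at depth $L$ are $F_L=f_L\circ\dots\circ f_1$.

We measure all lengths in units of $\sigma$. The kernel then has unit variance and lengthscale $1/a$, where $a=\sigma/\ell$ is the *gain*. Sample paths are $C^2$, and the supremum of their second derivative over a unit ball has all moments. The Jacobian $Df_l(x)$ is independent of $f_l(x)$ and has independent $\mathcal N(0,a^2)$ entries.

### 2.2 Growth of volumes across layers

Products of such $D\times D$ matrices have Lyapunov exponents (Newman, 1986)
$$\lambda_i=\log a+\tfrac12\log2+\tfrac12\psi\Big(\frac{D-i+1}{2}\Big),\qquad i=1,\dots,D, \tag{1}$$
where $\psi$ is the digamma function. They are strictly decreasing in $i$. We set $\lambda_i=-\infty$ for $i>D$.

The sum $\Lambda_j=\lambda_1+\dots+\lambda_j$ is the growth rate of $j$-dimensional volume, with $\Lambda_0=0$. Let $\Lambda(q)$ be its piecewise linear interpolation on $[0,D]$, which is concave. The Kaplan–Yorke dimension and index are
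$$\Delta=\max\{q\in[0,D]:\Lambda(q)\ge0\},\qquad K=\lfloor\Delta\rfloor .$$
A gain is *critical* if $\Lambda_j=0$ for some $j\ge1$. There are $D$ critical gains. The smallest, where $\lambda_1=0$, is the *edge of chaos*.

### 2.3 OOD detection at finite precision

The inlier law $P$ has a continuous positive density on a compact $C^1$ submanifold $M\subset\mathbb R^{D_0}$ of dimension $d$, with $1\le d<D_0$. The outlier law $Q$ satisfies $Q(M)=0$ and has a continuous density on a $C^1$ submanifold of dimension at least $d$, for example on $\mathbb R^{D_0}$. Neither law depends on the layers.

A detector knows the layers exactly and observes
$$Y=F_L(X)+\varepsilon\xi,\qquad \xi\sim\mathcal N(0,I_D),\qquad \varepsilon=e^{-rL},\quad 0<r<\infty .$$
Let $P_L$ and $Q_L$ be the laws of $Y$ given the layers, for $X\sim P$ and $X\sim Q$. We study
$$\mathrm{Adv}_L=\mathbb E\,\mathrm{TV}(P_L,Q_L)\in[0,1].$$
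The smallest achievable sum of false alarm and miss probabilities is $1-\mathrm{Adv}_L$. Limits are taken as $L\to\infty$, with the kernel, $D$, $P$, $Q$ and $r$ fixed.

## 3. Depth Limits for OOD Detection

Define two exponents by
$$
\begin{aligned}
&r_0=r_1=\frac{\Lambda_d}{\Delta-d} &&\text{if } d<\Delta,\\
&r_0=-\lambda_{K+1},\qquad r_1=-\lambda_{d+1} &&\text{if } d\ge\Delta .
\end{aligned}\tag{2}
$$
They satisfy $0<r_0\le r_1\le\infty$.

**Theorem 1.** *In the setting of Section 2:*

1. *If $r<r_0$, and either $d<\Delta$ or the gain is not critical, then $\mathrm{Adv}_L\to0$.*
2. *If $r>r_0$, then $\liminf\mathrm{Adv}_L>0$.*
3. *If $r<r_1$, then $\limsup\mathrm{Adv}_L<1$.*
4. *If $r>r_1$, then $\mathrm{Adv}_L\to1$.*

Thus detection is reliable up to depth $\log(1/\varepsilon)/r_1$ and better than chance up to depth $\log(1/\varepsilon)/r_0$. If $d<\Delta$, it passes from perfect to useless at a single threshold. If $d\ge D$, it is never reliable. As the gain increases, $r_0$ jumps at each of the first $\min(d,D)$ critical gains.

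**Remark 1.** The following heuristic explains (2). Consider inputs whose features joined those of $X$ during the last $tL$ layers. They contribute mass about $\exp(-L\sum_i(r+t\lambda_i)_+)$ to the $\varepsilon$-ball around $F_L(X)$. For $K<D$ this is largest at $t=r/|\lambda_{K+1}|$, where it equals $\varepsilon^\Delta$. If that $t$ is below 1, late arrivals can dominate the ball, and they have forgotten where they came from. When $d<\Delta$ they compete with the true neighbours of $X$ on $M$, whose mass near the threshold is $\varepsilon^de^{-\Lambda_dL}$.

We deduce Theorem 1 from four propositions.

### 3.1 When all information is lost

**Proposition 1.** *Suppose that $r<-\lambda_1$, or that $r(\Delta-q)<\Lambda(q)$ for some $0<q<\min(d,\Delta)$. Then $\mathrm{Adv}_L\to0$.*

See Appendix B for the proof.

**Remark 2.** This also has a consequence without read-out noise. Take a sparse GP head with a fixed kernel from Section 2.1. Its distributional standard deviation at $y$ is the distance from $k(y,\cdot)$ to a subspace of the reproducing kernel Hilbert space. It is therefore bounded and Lipschitz, uniformly over the number and location of the inducing points, and noise of size $e^{-rL}$ changes it by $o(1)$. Hence at every non-critical gain, the Wasserstein-1 distance between its laws on inliers and on outliers tends to zero in probability. This is a large-depth form of the pathology described by Popescu et al. (2022).

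### 3.2 When distributional variance detects outliers

Draw $x_1,\dots,x_N$ independently from $P$, and use $z_i=F_L(x_i)$ as inducing points. Let $\tilde k$ be the squared exponential kernel with unit variance and lengthscale $L^2\varepsilon$. The distributional variance with jitter $1/L$ is
$$\mathrm{var}(y)=1-\tilde k(y,z)\big[\tilde k(z,z)+I/L\big]^{-1}\tilde k(z,y).$$

**Proposition 2.** *Let $r>r_1$. There is a choice of $N=e^{O(L)}$ such that $\mathrm{var}(Y)\to0$ in probability when $X\sim P$, and $\mathrm{var}(Y)\to1$ in probability when $X$ is any fixed point outside $M$.*

See Appendix C for the proof.

### 3.3 The intermediate regime

**Proposition 3.** *If $r>-\lambda_{K+1}$, then $\liminf\mathrm{Adv}_L>0$. This holds for any two distinct probability measures $P,Q$ on $\mathbb R^{D_0}$.*

**Proposition 4.** *If $r<-\lambda_{d+1}$, then $\limsup\mathrm{Adv}_L<1$.*

See Appendices D and E for the proofs.

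**Proof of Theorem 1.** Part 4 follows from Proposition 2, by thresholding the variance at $1/2$ and integrating over $Q$.

Let $d<\Delta$. Proposition 1 with $q$ close to $d$ gives part 1. Parts 2 and 3 follow from parts 4 and 1, because $r_0=r_1$.

Let $d\ge\Delta$. Parts 2 and 3 are Propositions 3 and 4. For part 1 we apply Proposition 1 in three cases.

- If $K=0$, its first hypothesis holds.
- If $0<K<D$, non-criticality gives $\Delta-K=\Lambda_K/|\lambda_{K+1}|>0$, and we take $q=K$.
- If $K=D$, non-criticality gives $\Lambda_D>0$, and we take $q$ close to $D$. ∎

### 3.4 Conditioning on training data

**Corollary 1.** *Add a zero-mean stationary GP output layer, and condition on a fixed finite training set with Gaussian or softmax likelihood. Theorem 1 remains true when the hidden layers are drawn from the exact posterior.*

**Proof.** Integrate out the output layer. The resulting likelihood of the hidden layers is bounded above. By Jensen's inequality it is at least the exponential of the expected log-likelihood. That expectation is a finite constant, since it depends only on the one-point marginals of the output layer.

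The posterior density with respect to the prior therefore lies between two positive constants independent of $L$. Each part of Theorem 1 says that the mean of $\mathrm{TV}$ or of $1-\mathrm{TV}$ tends to zero or stays away from zero, and such statements are preserved. ∎

## 4. Optimal Lengthscale & OOD Detection

**Theorem 2.** *Let $1\le d<D$. As a function of the gain, $r_1$ has a unique minimum, attained where $\Lambda_{d+1}=0$, that is, at*
$$\frac{\ell}{\sigma}=\sqrt2\,\exp\Big[\frac1{2(d+1)}\sum_{i=0}^{d}\psi\Big(\frac{D-i}2\Big)\Big].$$
*The minimum is*
$$r_{\min}=\frac1{2(d+1)}\sum_{i=0}^{d-1}\Big[\psi\Big(\frac{D-i}2\Big)-\psi\Big(\frac{D-d}2\Big)\Big]>\frac d{4D}.$$
*For fixed $d$ and $D\to\infty$ we have $r_{\min}\sim d/(4D)$, while $r_1\sim d/(2D)$ at the edge of chaos.*

See Appendix F for the proof.

**Remark 3.** The layers should preserve volume in $d+1$ dimensions: $d$ for the manifold and one for the direction in which an outlier leaves it. For wide layers this doubles the reliable depth compared with the edge of chaos. Formally setting $d=0$ gives the critical lengthscale of Kozdoba and Mannor (2026).

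Table 1 evaluates (2) for $D=5$ and $d=2$.

| $\ell/\sigma$ | $\Delta$ | Reliable depth $1/r_1$ | Better-than-chance depth $1/r_0$ |
|---|---|---|---|
| 3.00 | 0 | 1.36 | 2.50 |
| 1.95 | 1.28 | 3.30 | 9.10 |
| 1.7165 (optimal) | 3 | 5.70 | 5.70 |
| 1.00 | 5 | 2.39 | 2.39 |

**Table 1:** Limiting depths in units of $\log(1/\varepsilon)$. The edge of chaos is at $\ell/\sigma\approx2.01$.

## 5. Discussion & Conclusion

At large depth, the failure of a zero-mean DGP to detect outliers is a loss of information, and no change of score repairs it. The depth at which it occurs depends only on the gain, the width, the data dimension and the read-out precision. Avoiding collapse to a constant function does not prevent it.

The results are asymptotic, and noise enters only at the read-out. They do not cover variational posteriors, training sets that grow with depth, or linear mean functions. At a critical gain with $d\ge\Delta$ we determine the reliable depth but not the better-than-chance depth. We prove nothing about Distributional GP layers themselves. Theorem 2 gives the benchmark that such layers, or residual ones, must exceed in order to improve on a well-tuned DGP.

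## Appendix A. Deriving local estimates along a trajectory

Positive constants $c,C$ may change from line to line. We write $A\lesssim B$ if $A\le e^{o(n)}B$, with a deterministic factor that is uniform over the points and times involved. When both $n$ and $L$ occur, they are of the same order. We identify $\mathbb R^j$ with the span of the first $j$ coordinates of $\mathbb R^D$. The density of $\mathcal N(0,\varepsilon^2I_D)$ is $\gamma_\varepsilon$, and $\gamma=\gamma_1$.

### A.1 Pairs of inputs

Put $\varsigma(t)^2=2-2\,\mathbb E e^{-\omega a^2t^2/2}$. A layer sends two points at distance $t$ to points whose difference is $\mathcal N(0,\varsigma(t)^2I_D)$. Their distances therefore form the Markov chain $t_l=\varsigma(t_{l-1})\chi_l$, where the $\chi_l$ are independent chi variables with $D$ degrees of freedom. This is the chain studied by Dunlop et al. and by Kozdoba and Mannor.

The function $\varsigma$ is increasing, $\varsigma(t)\sim at$ as $t\to0$, and $c\min(t,1)\le\varsigma(t)\le\min(at,\sqrt2)$.

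**Lemma 1.** *Let $t_0>0$.*

*(a) For $0<q<D$ we have $\mathbb Et_l^{-q}\le C^l(1+t_0^{-q})$.*

*(b) If $\varrho>\max(0,-\lambda_1)$, then $\mathbb P(t_l\le e^{-\varrho l})\to0$.*

*(c) If $\lambda_1>0$, there is a law $\mu_\infty$ such that, for each small $p>0$, $\mathrm{TV}(\mathrm{Law}(t_l),\mu_\infty)\le C(1+t_0^{-p})e^{-cl}$.*

**Proof.** Part (a) follows from $\mathbb E\chi^{-q}<\infty$ and $\varsigma(t)^{-q}\le C(1+t^{-q})$.

Fix $\kappa>0$. We have $\varsigma(t)^{-p}\le e^{p\kappa}(at)^{-p}+C$, and $\mathbb E(a\chi)^{-p}=e^{-p\lambda_1+o(p)}$ as $p\to0$. So for small $p$,
$$\mathbb E[t_l^{-p}\mid t_{l-1}]\le e^{p(2\kappa-\lambda_1)}t_{l-1}^{-p}+C .$$
Iterating with small $\kappa$ and applying Markov's inequality gives (b).

If $2\kappa<\lambda_1$, the display is a geometric drift condition for $t^{-p}$. On each sublevel set of $t^{-p}$, the transition densities are uniformly bounded below on $[1,2]$. Harris' theorem (Hairer and Mattingly, 2011) states that these two conditions imply (c). ∎

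### A.2 Perturbations of a diagonal map

Let $J=\mathrm{diag}(e^{\lambda_1},\dots,e^{\lambda_D})$. Consider orbits $w_l=Jw_{l-1}+e_l(w_{l-1})$ for $s<l\le n$, where $e_l(0)=0$ and $e_l$ is $\theta_l$-Lipschitz on $\mathbb R^D$. Fix $1\le j\le D$ and write $w=(u,v)\in\mathbb R^j\times\mathbb R^{D-j}$. Terms involving $v$ are absent when $j=D$. The next lemma is the classical graph transform.

**Lemma 2.** *Suppose $\sum_l\theta_l\le1$ and $5\theta_l\le e^{\lambda_j}-e^{\lambda_{j+1}}$.*

*(a) Every orbit satisfies*
$$|w_l|\le C\max\big(|v_s|e^{\lambda_{j+1}(l-s)},\ |u_n|e^{-\lambda_j(n-l)}\big).$$
*The first term can be omitted if $|v_s|\le|u_s|$.*

*(b) A 1-Lipschitz graph $v=h_s(u)$ over $\mathbb R^j$ is mapped onto a 1-Lipschitz graph $v=h_n(u)$. The induced map $u_s\mapsto u_n$ is a bi-Lipschitz bijection whose Jacobian is within a factor $C$ of $e^{\Lambda_j(n-s)}$.*

*(c) If also $s=0$ and $\theta_l\le e^{-cl}$, then $\mathrm{Lip}(h_n)\le Ce^{-c'n}$, where $c'>0$ depends only on $c$ and $J$.*

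**Proof.** Let $(\hat u,\hat v)$ be the difference of two orbits, and let primes denote the next step. In the cone $|\hat v|\le|\hat u|$,
$$|\hat u'|\ge(e^{\lambda_j}-2\theta_l)|\hat u|,\qquad|\hat v'|\le e^{\lambda_{j+1}}|\hat v|+2\theta_l|\hat u| .\tag{3}$$
So the cone is invariant. Outside it, $|\hat v'|\le(e^{\lambda_{j+1}}+2\theta_l)|\hat v|$.

Compare an orbit with the zero orbit. If $w_l$ is in the cone, it stays there until time $n$. Otherwise it has been outside since time $s$. Multiplying the corresponding one-step bounds gives (a).

On a 1-Lipschitz graph, one step acts on $u$ as $J|_{\mathbb R^j}\circ(\mathrm{id}+e)$, with $\mathrm{Lip}(e)\le2\theta_le^{-\lambda_j}<1/2$. This is a bi-Lipschitz bijection with Jacobian $e^{\Lambda_j+O(\theta_l)}$. Together with cone invariance, this gives (b).

By (3), $\mathrm{Lip}(h_l)\le(e^{\lambda_{j+1}}\mathrm{Lip}(h_{l-1})+2\theta_l)/(e^{\lambda_j}-2\theta_l)$, which gives (c). ∎

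### A.3 Charts

A *block* is a sequence $g_l=f_{m+l}$, $l\ge1$, with $m\ge1$. Write $G_l=g_l\circ\dots\circ g_1$. For $x\in\mathbb R^D$ put $X_l=G_l(x)$ and $A_l=Dg_l(X_{l-1})$. By stationarity, the recentred layers $g_l(X_{l-1}+\cdot)$ are i.i.d., with a law that does not depend on $x$.

Oseledets' theorem gives subspaces $\mathbb R^D=V_1\supset\dots\supset V_{D+1}=\{0\}$, with $\dim V_i=D-i+1$, such that $l^{-1}\log|A_l\cdots A_1y|\to\lambda_i$ for $y\in V_i\setminus V_{i+1}$. Their law is rotation invariant. So almost surely $V_i\cap\mathbb R^i$ is spanned by a unit vector $y_i\notin V_{i+1}$. Define
$$\Gamma_l^{-1}=A_l\cdots A_1\,[y_1\cdots y_D]\,J^{-l}.$$
Then $\Gamma_lA_l\Gamma_{l-1}^{-1}=J$, and $\Gamma_0$ preserves each $\mathbb R^j$. The column norms and the absolute determinant of $\Gamma_l^{-1}$ are $e^{o(l)}$, so $\|\Gamma_l^{\pm1}\|=e^{o(l)}$.

Let $Z_l$ be the maximum of $\|\Gamma_l^{\pm1}\|$, $|X_l|$ and $\|A_l\|$, keeping only $\|\Gamma_0^{\pm1}\|$ for $l=0$. For $l\ge1$, let $Z_l'$ be the supremum of $\|D^2g_l\|$ on the unit ball around $X_{l-1}$. Both sequences are almost surely at most $e^{o(l)}$.

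By Egorov's theorem and Borel–Cantelli, there is a deterministic sequence $b_n=e^{o(n)}$, with $b_n\ge n$, such that almost surely
$$\max_{l\le n}\max(Z_l,Z'_l)\le b_n\tag{4}$$
for all large $n$. We call $x$ *$n$-regular* if (4) holds, and we put $\eta_n=b_n^{-8}$.

For a second point $x'$, write $\delta_l=G_l(x')-G_l(x)$ and $w_l=\Gamma_l\delta_l$. If $x$ is $n$-regular, then $w_l=Jw_{l-1}+e_l(w_{l-1})$, and $e_l$ has Lipschitz constant at most $b_n^4\cdot b_n^{-6}\le1/n$ on the ball $|w|\le b_n^{-6}$. We extend $e_l$ to $\mathbb R^D$ by composing with the radial retraction onto this ball. For large $n$, Lemma 2 applies to the extended maps. They agree with the true maps while $|\delta_l|\le2\eta_n$.

### A.4 Tubes and close encounters

Define the tube $B_n(x,\varepsilon)=\{x':|\delta_l|\le\eta_n\text{ for }0\le l\le n,\ |\delta_n|\le\varepsilon\}$.

**Lemma 3.** *Let $1\le j\le D$ and $\varepsilon\le\min(1,e^{\lambda_jn})$.*

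*(a) If $n$ is large, $x$ is $n$-regular and $\varepsilon\ge e^{\lambda_{j+1}n}$, then $\mathrm{Leb}\,B_n(x,\varepsilon)\gtrsim\varepsilon^je^{-\Lambda_jn}$.*

*(b) Let $S$ be a fixed $j$-dimensional $C^1$ surface through $x$, with tangent space $\mathbb R^j$ at $x$. Almost surely, for all large $n$, the $j$-volume of $S\cap B_n(x,\varepsilon)$ is $\gtrsim\varepsilon^je^{-\Lambda_jn}$.*

**Proof.** Put $\zeta=b_n^{-10}$. In (a) we have $\lambda_{j+1}\le0$. Consider extended orbits with $|v_0|\le\zeta$ and $|u_n|\le\zeta\varepsilon$. Lemma 2(a) gives $|w_l|\le C\zeta$ for all $l$, and $|w_n|\le C\zeta\varepsilon$. These are therefore true orbits of points in the tube. By Lemma 2(b), on each slice $v_0=\text{const}$ their starting points have $j$-volume at least $c(\zeta\varepsilon)^je^{-\Lambda_jn}$. Integrate over $v_0$ and apply $\Gamma_0^{-1}$.

In (b), $\Gamma_0(S-x)$ agrees near $0$ with a 1-Lipschitz graph through $0$. Use this graph in place of the slices. The first term in Lemma 2(a) is now absent. Since $\zeta\to0$, the starting points lie on $S$ for large $n$. ∎

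**Lemma 4.** *Let $0\le q\le D$ and $e^{-Cn}\le\varepsilon\le\eta_n$. Let $E$ be the event that $x$ is $n$-regular and $|\delta_n|\le\varepsilon$.*

*(a) For any $x,x'$ and $0\le t<n$,*
$$\mathbb P\big(E,\ |\delta_t|>\eta_n,\ |\delta_l|\le\eta_n\text{ for }t<l\le n\big)\lesssim\varepsilon^qe^{-\Lambda(q)(n-t)}.$$

*(b) If $(x,x')$ is independent of the block and $\delta_0\sim\mathcal N(0,\varsigma_0^2I)$ with $\varsigma_0\le2$, then*
$$\mathbb P\big(E,\ |\delta_l|\le\eta_n\text{ for }0\le l\le n\big)\lesssim(\varepsilon/\varsigma_0)^qe^{-\Lambda(q)n}.$$

**Proof.** The case $q=0$ is trivial, and non-integer $q$ follows by taking weighted geometric means. So let $q=j\ge1$ be an integer.

*Conditional law of one layer.* For a recentred layer $g$, put $T(\delta)=g(\delta)-g(0)-Dg(0)\delta$. As a map into $L^2(\mathbb P)$, $T$ is $C\rho$-Lipschitz on $|\delta|\le\rho$. Orthogonal projection gives
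$$T(\delta)=\alpha(\delta)g(0)+Dg(0)\beta(\delta)+R(\delta),\qquad R(\delta)\sim\mathcal N(0,s(\delta)^2I),$$
where the field $R$ is independent of $(g(0),Dg(0))$. The deterministic functions $\alpha,\beta,s$ vanish at $0$ and are $C\rho$-Lipschitz on the same ball.

For a fixed value of $\omega$, the conditional variance $s(\delta)^2$ equals $1-(1+y)e^{-y}$ with $y=\omega a^2|\delta|^2$. Conditional variance is concave in the kernel, being a minimum of linear functionals. Hence in general $s(\delta)\ge c\min(|\delta|,1)^2$.

*Conditional law of the displacement.* Condition on $(X_l,A_l)_{l\ge1}$, which determines the charts. We may assume $\max_{l\le n}Z_l\le b_n$, and we discard the condition on $Z_l'$. The displacement has the law of the chain
$$\delta_l=A_l\delta_{l-1}+\alpha(\delta_{l-1})X_l+A_l\beta(\delta_{l-1})+s(\delta_{l-1})\xi_l,\tag{5}$$
with independent standard Gaussian vectors $\xi_l$. If $|\xi_l|\le b_n$, the nonlinear part of (5) is $Cb_n^{-2}$-Lipschitz in the chart, on $|w|\le b_n^{-6}$. After extension as above, Lemma 2 applies.

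*The estimate.* For (a), condition also on $\delta_t$ and on $\xi_{t+2},\dots,\xi_n$. These last vectors have norm at most $b_n$, except with probability $Ce^{-cn^2}$, which is negligible.

Since $|\delta_t|>\eta_n$, the vector $w_{t+1}$ is Gaussian with covariance at least $(c\eta_n^2/b_n)^2I$. So the conditional density of $u_{t+1}$ given $v_{t+1}$ is $\lesssim1$. The event forces $|u_n|\le b_n\varepsilon$. By Lemma 2(b), this confines $u_{t+1}$ to a set of volume at most $C(b_n\varepsilon)^je^{-\Lambda_j(n-t-1)}$, which proves (a).

For (b), argue in the same way from time $0$. There the conditional density of $u_0$ is at most $(b_n/\varsigma_0)^j$. ∎

## Appendix B. Proving the loss of all information

**Proof of Proposition 1.** Suppose $r<-\lambda_1$. Since $\varsigma(t)\le at$, any two inputs satisfy $t_L\le e^{\lambda_1L+o(L)}=o(\varepsilon)$ almost surely. Convexity of total variation gives the claim.

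Now assume the second hypothesis. Then $\Lambda(q)>0$, so $\lambda_1>0$ and $K\ge1$. By approximation in total variation, we may assume that $Q$ has compact support in its manifold. Since $q<d$, the function $|x-x'|^{-q}$ is then integrable under $(P+Q)^{\otimes2}$.

*Step 1: the features occupy a small set.* We construct a random set $S$ with
$$\mathrm{Leb}\,S\lesssim\varepsilon^{D-\Delta},\qquad\mathbb E(P_L+Q_L)(S^c)\to0.\tag{6}$$
If $K=D$, take the ball of radius $L$.

If $K<D$, concavity gives $\Lambda(q)\le|\lambda_{K+1}|(\Delta-q)$, so $r<|\lambda_{K+1}|$. Hence $n'=\lceil rL/|\lambda_{K+1}|\rceil<L$ for large $L$. Let $G'$ be the composition of the last $n'$ layers of $F_L$. Lemma 3(a) applies to this block with $j=K$. It bounds the volume of each regular tube from below by a deterministic number
$$V\gtrsim\varepsilon^Ke^{-\Lambda_Kn'}\gtrsim\varepsilon^\Delta .$$
Define
$$S=\big\{y:\ \mathrm{Leb}\{x:|x|\le2L,\ |G'(x)-y|\le2L\varepsilon\}\ge V\big\}.$$
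Fubini's theorem gives $\mathrm{Leb}\,S\le CL^{2D}\varepsilon^D/V$. Moreover $Y\in S$ whenever $F_{L-n'}(X)$ is $n'$-regular and both it and $\xi$ have norm at most $L$. This has probability tending to one, which proves (6).

*Step 2: a second moment bound.* Let $m=\lfloor\theta L\rfloor$ and $n=L-m$, where $\theta>0$ is small. Use the block $g_l=f_{m+l}$ and define
$$p(y)=\int\mathbf 1\{F_m(x)\text{ is }n\text{-regular}\}\,\gamma_\varepsilon(y-F_L(x))\,(P-Q)(dx).$$
Given the first $m-1$ layers, the law of $(F_m(x),F_m(x'))$ depends only on the distance $t_{m-1}$. Hence $\mathbb E\|p\|_2^2=\int\Phi\,d\vartheta$, where $\vartheta$ is the signed law of $t_{m-1}$ under $(P-Q)^{\otimes2}$ and
$$\Phi(t)=\mathbb E\big[\mathbf 1\{\text{both points are regular}\}\,\gamma_{\sqrt2\varepsilon}(F_L(x)-F_L(x'))\ \big|\ t_{m-1}=t\big].$$

We have $\gamma_{\sqrt2\varepsilon}(\delta)\le\varepsilon^{-D}(\mathbf 1\{|\delta|\le L\varepsilon\}+e^{-L^2/4})$. Split according to the last time at which $|\delta_l|>\eta_n$. If there is such a time, use Lemma 4(a) with exponent $\Delta$, recalling that $\Lambda(\Delta)\ge0$. Otherwise use Lemma 4(b) with exponent $q$. This gives
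$$0\le\Phi(t)\lesssim\varepsilon^{-D}\big(\varepsilon^\Delta+\varsigma(t)^{-q}\varepsilon^qe^{-\Lambda(q)n}\big).$$

The measure $(P-Q)^{\otimes2}$ has total mass zero, so Lemma 1(c) gives $\int d|\vartheta|\le Ce^{-cm}$. Lemma 1(a) gives $\int\varsigma^{-q}\,d|\vartheta|\le C^m$. For small $\theta$ and large $L$, therefore,
$$\mathbb E\|p\|_2^2\lesssim\varepsilon^{\Delta-D}\big(e^{-cm}+C^me^{r(\Delta-q)L-\Lambda(q)n}\big)\le\varepsilon^{\Delta-D}e^{-c'L}.$$

*Step 3: conclusion.* By Cauchy–Schwarz,
$$\|p\|_1\le(\mathrm{Leb}\,S)^{1/2}\|p\|_2+(P_L+Q_L)(S^c).$$
Steps 1 and 2 give $\mathbb E\|p\|_1\to0$. The expected mass removed by the indicator in $p$ also tends to zero. Hence $\mathrm{Adv}_L\to0$. ∎

## Appendix C. Proving reliable detection

**Proof of Proposition 2.** Since $r_1<\infty$, we have $d<D$. If $d<\Delta$, concavity gives $0\le\Lambda(\Delta)\le\Lambda_d+\lambda_{d+1}(\Delta-d)$. So in all cases $r>-\lambda_{d+1}>-\lambda_d$.

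Use the block $g_l=f_{1+l}$ with $n=L-1$. Put
$$W=\varepsilon^de^{-\Lambda_dn}\le1,\qquad N=\lceil e^{2\kappa L}/W\rceil,$$
where $\kappa>0$ is small.

*Inliers.* Let $X\sim P$. Almost surely $Df_1(X)$ is injective on $T_XM$. Then $f_1$ maps a neighbourhood of $X$ in $M$ onto a $C^1$ surface, on which the image of $P$ has density bounded below. Condition on $(X,f_1)$. By isotropy of $f_2$, we may take the tangent space of this surface to be $\mathbb R^d$. Lemma 3(b) shows that, with probability tending to one,
$$P\{x':|F_L(x')-F_L(X)|\le\varepsilon\}\ge e^{-\kappa L}W .$$
Hence, with probability tending to one, some $z_i$ lies within $L\varepsilon$ of $Y$. Conditioning on that inducing point alone gives
$$\mathrm{var}(Y)\le1-\frac{e^{-1/L^2}}{1+1/L}\to0 .$$

*Outliers.* Fix $x\notin M$. For $x'\in M$, the difference $f_1(x')-f_1(x)$ is Gaussian with scale at least $\varsigma(\mathrm{dist}(x,M))>0$. The two parts of Lemma 4 give
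$$\mathbb P\big(f_1(x)\text{ is }n\text{-regular},\ |F_L(x')-F_L(x)|\le2L^3\varepsilon\big)\lesssim\varepsilon^q\max(1,e^{-\Lambda(q)n}).$$

If $d<\Delta$, take $q=\Delta$, so that the right side is $We^{\Lambda_dn-r(\Delta-d)L}$. If $d\ge\Delta$, take $q=d+1$, so that it is $We^{-rL-\lambda_{d+1}n}$. Since $r>r_1$, in both cases the probability is at most $We^{-3\kappa L}$ for large $L$, with a small $\kappa$ that does not depend on $x$.

By a union bound, with probability tending to one all the $z_i$ are farther than $L^3\varepsilon$ from $Y$. In that case
$$\mathrm{var}(Y)\ge1-L\sum_i\tilde k(Y,z_i)^2\ge1-LNe^{-L^2}\to1 .\qquad∎$$

## Appendix D. Proving that some information survives

**Proof of Proposition 3.** The hypothesis implies $K<D$. Put $j=K+1$, so that $\Lambda_j<0$ and $\lambda_j<0$. Choose $\varrho$ and then $\theta\in(0,1/4)$ with
$$-\lambda_j<\varrho<\min(r,-\lambda_{j+1}),\qquad(1-4\theta)\lambda_{j+1}<-\varrho .$$
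We use the block $g_l=f_{1+l}$.

*Step 1: points that end close together were already close much earlier.* Let $V_n\gtrsim e^{-(j\varrho+\Lambda_j)n}$ be the lower bound of Lemma 3(a) for the tubes $B_n(\cdot,e^{-\varrho n})$. Let $W_n(x)$ be the set of $x'$ such that $|x'|\le n+1$, $|\delta_n|\le2e^{-\varrho n}$, and $|\delta_l|>\eta_n$ for some $l\in[\theta n,n]$. Lemma 4(a) with $q=j$ gives
$$\mathbb E\big[\mathbf 1\{x\text{ is }n\text{-regular}\}\,\mathrm{Leb}\,W_n(x)\big]\lesssim V_ne^{\Lambda_j\theta n}.$$
Call $x$ *$n$-good* if it is $n$-regular, $|x|\le n$ and $\mathrm{Leb}\,W_n(x)<V_n$. By Markov's inequality and Borel–Cantelli, each $x$ is almost surely $n$-good for all large $n$.

We claim that for all $n$ above a deterministic bound, and all $n$-good $x,x'$,
$$|\delta_n|\le e^{-\varrho n}\quad\Longrightarrow\quad|\delta_l|\le e^{-\varrho l}\ \text{ for }n/4\le l\le n/2.\tag{7}$$
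Suppose $|\delta_l|>2\eta_n$ for some $l\in[\theta n,n]$. Then $W_n(x)$ contains the whole tube $B_n(x',e^{-\varrho n})$, whose volume is at least $V_n$. This is impossible, so the orbit of $x'$ stays in the chart of $x$ from time $\lceil\theta n\rceil$ onwards. For $n/4\le l\le n/2$, Lemma 2(a) gives
$$|\delta_l|\lesssim\max\big(e^{(1-4\theta)\lambda_{j+1}l},\ e^{-\varrho l}e^{-(\varrho+\lambda_j)(n-l)}\big)\le e^{-\varrho l-cn}.$$
This proves (7).

Let $m$ be large and $n\ge2m$. We halve $n$ repeatedly until it lies in $[2m,4m]$, and apply (7) once more. For points that are $n'$-good for all $n'\ge m$, this gives
$$|\delta_n|\le e^{-\varrho n}\quad\Longrightarrow\quad|\delta_m|\le e^{-\varrho m}.\tag{8}$$

*Step 2: if one pair of laws is forgotten, all densities are forgotten.* Suppose for contradiction that $\mathrm{Adv}_L\to0$ along a subsequence. From now on $L$ runs along this subsequence, and $n=L-1$. For a finite signed measure $\nu$ on $\mathbb R^D$, put
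$$\|\nu\|_L=\mathbb E\,\|((G_n)_\#\nu)*\gamma_\varepsilon\|_1 .$$
These seminorms are bounded by the total variation norm. So $\mathcal V=\{\nu\in L^1(\mathbb R^D):\|\nu\|_L\to0\}$ is a closed subspace.

Write $\nu_0=P-Q$. By assumption, $\mathbb E\|(f_1)_\#\nu_0\|_L=2\,\mathrm{Adv}_L\to0$. For a bounded random variable $U=U(f_1)$, the measure $\mathbb E[U\,(f_1)_\#\nu_0]$ is dominated by a multiple of $\gamma$. By the triangle inequality it belongs to $\mathcal V$.

Let $\Psi\in L^\infty$ annihilate $\mathcal V$, and take $U=\int\Psi(f_1(x))\,\nu_0(dx)$. Let $\Psi_i$ be the component of $\Psi$ of Hermite degree $i$. Mehler's formula gives
$$0=\mathbb EU^2=\sum_{i\ge1}\|\Psi_i\|_{L^2(\gamma)}^2\iint k(x,x')^i\,\nu_0(dx)\,\nu_0(dx').$$
Each $k^i$ has a strictly positive spectral density and $\nu_0\ne0$, so each double integral is positive. Hence $\Psi$ is constant. By Hahn–Banach, $\mathcal V$ contains every $L^1$ function with integral zero.

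*Step 3: two draws from the posterior.* Let $X\sim\gamma$ and $Y=G_n(X)+\varepsilon\xi$. Let $(X',\xi')$ be a conditionally independent copy of $(X,\xi)$, given $Y$ and the whole block $g$. For bounded measurable $\Psi$,
$$\mathbb E\Big|\,\mathbb E[\Psi(g,X)\mid Y,g]-\int\Psi(g,x)\gamma(x)\,dx\,\Big|\to0.\tag{9}$$
Indeed, if $\Psi$ depends only on $x$, the left side is $\|(\Psi-\int\Psi\gamma)\gamma\|_L$, and Step 2 applies. Products of a function of $g$ and a function of $x$ follow at once. The general case follows by approximation in $L^1(\mathbb P\otimes\gamma)$.

Fix $m$ and apply (9) to complex exponentials of $G_m(x)$. By conditional independence, $(G_m(X),G_m(X'))$ converges in law to the pair obtained from independent inputs. The portmanteau theorem and Lemma 1(b) give
$$\lim_{m\to\infty}\limsup_L\mathbb P\big(|G_m(X)-G_m(X')|\le e^{-\varrho m}\big)=0 .$$

On the other hand, since $r>\varrho$, with probability tending to one
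$$|G_n(X)-G_n(X')|\le\varepsilon(|\xi|+|\xi'|)\le e^{-\varrho n}.$$
Each of $X$ and $X'$ is independent of $g$ and has law $\gamma$. So both are $n'$-good for all $n'\ge m$ with probability tending to one as $m\to\infty$, uniformly in $L$. By (8), the double limit above equals 1. This is a contradiction. ∎

## Appendix E. Proving that errors are unavoidable

Put $j=\min(d,D)$, so that $r<-\lambda_{j+1}$. Use the block $g_l=f_{1+l}$ with $n=L-1$. Let $\varphi_0(z)=(z,0)$ be the flat embedding of $[-1,1]^j$ in $\mathbb R^D$. We first show that any nearby disc can be matched to this one, in such a way that matched points end much closer than $\varepsilon$.

**Lemma 5.** *There are $\tau,c>0$ and random sets $R_n\subset[-\frac12,\frac12]^j$, depending only on the block, such that the following holds for large $n$. We have $\mathbb E\,\mathrm{Leb}\,R_n\ge1/2$. For every $\varphi$ with $\|\varphi-\varphi_0\|_{C^1}\le\tau$, there is a measurable map $H:R_n\to[-1,1]^j$ with*
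$$c\,H_\#(\mathrm{Leb}|_{R_n})\le\mathrm{Leb},\qquad|G_n(\varphi(Hz))-G_n(\varphi_0(z))|\le e^{-cn}\varepsilon .$$

**Proof.** If $j=D$, take $R_n=[-\frac12,\frac12]^D$ and $H=\varphi^{-1}$. So let $j<D$. Fix $\varrho$ with $\max(r,-\lambda_j)<\varrho<-\lambda_{j+1}$, and let $\kappa>0$ be small. Let $\pi$ be the coordinate projection onto $\mathbb R^j$.

Let $R_n$ consist of those $z\in[-\frac12,\frac12]^j$ for which the trajectory of $x=\varphi_0(z)$ has two properties:

- $Z_l,Z'_l\le Be^{\kappa l}$ for all $l$;
- $|\pi y|\ge|y|/n$ for all $y$ in the subspace $A_n\cdots A_1\mathbb R^j=\Gamma_n^{-1}\mathbb R^j$.

This subspace is uniformly distributed. So a large constant $B$ gives $\mathbb E\,\mathrm{Leb}\,R_n\ge1/2$ for large $n$. Constants below may depend on $B$, but not on $\tau$.

*Construction.* Fix $z\in R_n$. At time $l$ we now cut off the chart map at radius $\rho_l=\rho_0e^{-\varrho l/2}$. The nonlinear parts have Lipschitz constants $\theta_l\le B^4e^{4\kappa l}\rho_{l-1}$. For $16\kappa\le\varrho$ and small $\rho_0$, all of Lemma 2 applies, with $c'$ independent of $\kappa$.

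For small $\tau$, the image of $\Gamma_0(\varphi-x)$ contains a 1-Lipschitz graph $v=h_0(u)$ over $|u|\le\rho_0$, with $|h_0|\le C\tau$. Extend $h_0$ by radial retraction. Lemma 2 gives
$$\mathrm{Lip}(h_n)\le Ce^{-c'n},\qquad|h_n(0)|\le C\tau e^{\lambda_{j+1}n}.$$

By the second property of $R_n$, the condition $\pi\Gamma_n^{-1}w_n=0$ has the form $u_n=\Omega v_n$, with $\|\Omega\|\le nB^2e^{2\kappa n}$. For small $\kappa$ and large $n$, the map $\Omega h_n$ is a $\frac12$-contraction. So exactly one extended orbit starting on the graph satisfies this condition. It has
$$|u_n|\le2\|\Omega\|\,|h_n(0)|\le\tau e^{-\varrho n}.$$
Lemma 2(a) now gives $|w_l|\le C\tau e^{-\varrho l}$, which is less than $\rho_l$ for small $\tau$. This is therefore the true orbit of a point $\varphi(Hz)$, and
$$\pi G_n\varphi(Hz)=\pi G_n\varphi_0(z),\qquad|G_l\varphi(Hz)-G_l\varphi_0(z)|\le C\tau e^{(\kappa-\varrho)l}\quad(l\le n).\tag{10}$$
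Taking $\kappa<\varrho-r$ gives the required closeness. The construction is measurable in $z$.

*Injectivity.* Suppose $Hz=Hz'$. By (10), the orbit of $\varphi_0(z')$, written in the chart of $\varphi_0(z)$, satisfies $|w_l|\le C\tau e^{(2\kappa-\varrho)l}\le\rho_l$. It starts on $v=0$ and satisfies $\pi\Gamma_n^{-1}w_n=0$. Uniqueness for the graph $h_0=0$ shows that it is the zero orbit. So $z'=z$.

*Jacobian.* Let $\Pi$ be the restriction of $\pi\Gamma_n^{-1}$ to $\mathbb R^j$. Near $Hz$, the map $\pi G_n\varphi$ equals a constant plus $\Pi(u_n-\Omega h_n(u_n))$. By Lemma 2(b), its Jacobian at $Hz$ is within a constant factor of $|\det\Pi|\,e^{\Lambda_jn}$. The same holds for $\pi G_n\varphi_0$ at $z$.

For a $C^1$ map $\Phi$ with non-zero Jacobian on a Borel set $A\subset\mathbb R^j$, the area formula reads
$$\mathrm{Leb}\,A=\int\sum_{z\in A\cap\Phi^{-1}(y)}|\det D\Phi(z)|^{-1}\,dy .$$
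Apply it to $\pi G_n\varphi_0$ on $A\subset R_n$, and to $\pi G_n\varphi$ on $H(A)$. By (10) and injectivity, $H$ matches the terms of the two sums. Hence $\mathrm{Leb}\,H(A)\ge c\,\mathrm{Leb}\,A$, as required. ∎

**Proof of Proposition 4.** Choose small disjoint coordinate patches in the manifolds carrying $P$ and $Q$, on which the densities are bounded below. Parametrise each by a cube with coordinates $(z,y)$, where $z\in[-1,1]^j$. There is a $C^1$ map $\mathbb R^{D_0}\to\mathbb R^D$ that equals $\varphi_0(z)$ on both patches.

The spectral density of $k$ is bounded below on compact sets. Its reproducing kernel Hilbert space therefore contains all functions with smooth, compactly supported Fourier transform. So $f_1$ has full support in $C^1$ on any ball. With positive probability, then, $f_1$ maps every slice $y=\text{const}$ of both patches to a disc within $\tau$ of $\varphi_0$ in $C^1$.

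On this event, apply Lemma 5 to each slice and average over $y$. Both $P_L$ and $Q_L$ then dominate the same measure
$$c\,\big((G_n\varphi_0)_\#\mathrm{Leb}|_{R_n}\big)*\gamma_\varepsilon,$$
up to an error of total mass $o(1)$. Hence $1-\mathrm{TV}(P_L,Q_L)\ge c\,\mathrm{Leb}\,R_n-o(1)$. The set $R_n$ is independent of $f_1$, so taking expectations completes the proof. ∎

## Appendix F. Deriving the optimal lengthscale

**Proof of Theorem 2.** Put $\mu=\Lambda_d/d$, $\beta_i=\mu-\lambda_i$ and $c_*=\beta_{d+1}/(d+1)$. The $\beta_i$ do not depend on the gain. By (1),
$$r_{\min}=\frac1{d+1}\sum_{i\le d}(\lambda_i-\lambda_{d+1})=dc_* .$$

Suppose $\Lambda_{d+1}\le0$. Both cases of (2) then give
$$r_1=-\lambda_{d+1}=r_{\min}-\frac{\Lambda_{d+1}}{d+1}.$$
This is at least $r_{\min}$, with equality exactly when $\Lambda_{d+1}=0$.

Suppose $\Lambda_{d+1}>0$, so that $\Delta\ge d+1$. Since $\psi$ is strictly concave, the gaps $\lambda_i-\lambda_{i+1}$ increase strictly with $i$. Therefore $2c_*\le\lambda_d-\lambda_{d+1}$, and
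$$\beta_i\ge c_*(2i-d-1)\qquad(d+1\le i\le D),$$
with strict inequality for $i>d+1$. Summing over $d<i\le q$ gives
$$q\mu-\Lambda(q)\ge c_*\,q(q-d)$$
for integers $q\in[d+1,D]$. The left side is piecewise linear and the right side is convex, so this holds for all real $q\in[d+1,D]$, strictly if $q>d+1$.

Take $q=\Delta$. Either $\Delta>d+1$, or $\Lambda(\Delta)=\Lambda_{d+1}>0$. In both cases $\mu>c_*(\Delta-d)$. Hence $r_1=d\mu/(\Delta-d)>r_{\min}$.

Solving $\Lambda_{d+1}=0$ in (1) gives the stated lengthscale. Finally, $\psi'(x)>1/x$, and $\psi'(x)\sim1/x$ as $x\to\infty$. So for $i\le d$ we have $\lambda_i-\lambda_{d+1}>(d+1-i)/(2D)$, with asymptotic equality as $D\to\infty$. Summing over $i$ gives the claims about $r_{\min}$. At the edge of chaos, $r_1=\lambda_1-\lambda_{d+1}\sim d/(2D)$. ∎
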